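# Asymptotically minimax bias corrections for asymmetric kernel density estimators on the unit or semi-infinite interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias corrections with fixed weights are known to give asymmetric kernel density estimators (KDEs) on $[0,1]$ or $[0,\infty)$ a mean integrated squared error (MISE) of order $n^{-4p/(4p+1)}$, for a preassigned integer $p$. We let the data choose the weights. The kernel is assumed to be locally Gaussian and to have asymptotic moment expansions, as do the beta, gamma, inverse Gaussian, log-normal, and Amoroso kernels. The resulting estimator is a probability density and needs no tuning.

Let $\psi(x)=x(1-x)$ or $x$, according to the support. For every integer $m\ge1$, $0<\alpha<m(2m+1)/(m+1)$, and $L>0$, consider the densities with $\int\psi^\alpha\{f^{(m)}\}^2\le L$. The MISE of the estimator is $o(n^{-2m/(2m+1)})$ at each of them, and its maximal MISE is asymptotically equal to the minimax risk, whose exact constant we characterize. The upper limit on $\alpha$ is sharp. The earlier setting corresponds to $m=\alpha=2p$. In that setting we find the optimal limit of the fixed additive weights for every $p$, and show that no such weights are locally minimax.

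**Keywords:** nonparametric density estimation; asymmetric kernel; higher-order bias correction; Pinsker constant; adaptive estimation

**MSC:** 62G07; 62G20; 62C20

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathcal S=[0,1]$ or $[0,\infty)$. The kernel density estimator (KDE) of Rosenblatt (1956) and Parzen (1962) places mass outside $\mathcal S$ and is therefore biased near the boundary. Chen (1999, 2000) proposed instead the asymmetric KDE

$$\widehat f_\beta(x)=\frac1n\sum_{i=1}^nK(X_i;x,\beta),\qquad x\in\mathcal S,\tag{1}$$

where $K(\cdot;x,\beta)$ is a beta or gamma density that concentrates at $x$ as $\beta\to0$. Other kernels have followed; see Igarashi and Kakizawa (2014, 2018) and Igarashi (2016). The mean integrated squared error (MISE) of (1) is typically of order $n^{-4/5}$. Bertin and Klutchnikoff (2011), for the beta kernel, and Ouimet (2026), for the gamma kernel, showed that (1) is not rate optimal when the smoothness exceeds two.

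Igarashi and Kakizawa (2019), hereafter IK, extended the bias corrections of Schucany and Sommers (1977), Terrell and Scott (1980), and Jones and Foster (1993) to every order. By combining $\widehat f_{\beta/a_1},\dots,\widehat f_{\beta/a_p}$, they obtained a MISE of order $n^{-4p/(4p+1)}$. Their user must supply $p$, $\beta$, and $\boldsymbol a=(a_1,\dots,a_p)$, and they leave the choice of $\boldsymbol a$ open. On $[0,\infty)$, their density must have more than $4p(p+1)$ moments, and their Terrell–Scott (TS) and Jones–Foster (JF) type estimators are analysed only under a weighted MISE. For several kernels their corrections stop improving beyond a certain order.

The aim of this paper is to find the best that any estimator can do in this problem, including the constant, and to attain it by combining the estimators (1). We work with classes defined by a bound on a weighted $L^2$ norm of $f^{(m)}$, with $m$ an integer and the weight exponent in the range given in the abstract. Under two kernel assumptions, which hold for Examples 1–6 of IK, we construct a single estimator that is asymptotically minimax on every such class, both locally and globally. At every density covered by the MISE theorems of IK, its unweighted MISE is $o(n^{-4p/(4p+1)})$, with no moment, Hölder, or positivity condition being needed. We also solve the problem of choosing $\boldsymbol a$ in the additive correction of IK, and bound from below the loss that remains after the best choice.

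Exact minimax constants originate with Pinsker (1980). For densities in unweighted Sobolev classes they were obtained by Efromovich and Pinsker (1982) and Golubev (1992), and are attained adaptively by Fourier methods (e.g., Rigollet (2006)). Local constants, and constants involving a nonconstant noise level, appear in Golubev (1991), Efromovich (1996), and Galtchouk and Pergamenshchikov (2009). That an adaptive estimator can beat the minimax rate at each fixed function is a known phenomenon (Brown et al. (1997)), so the main content of our theorem lies in its uniform statements.

We borrow three tools. The weights are chosen by the linear aggregation of Rigollet and Tsybakov (2007), whose sharp minimax result uses a kernel that depends on the smoothness. The lower bound follows the block construction of Golubev and Nussbaum (1990), with a bounded prior as in Dalelane (2005). The upper bound uses a filter that is flat near the origin, as in Politis and Romano (1999). What is new, to our knowledge, is that combinations of one asymmetric kernel are exactly minimax, together with the constant and the threshold for the weighted classes and the comparison with the fixed weights.

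Section 2 gives the assumptions and recalls the result of IK. Section 3 defines the estimator and states the theorems. Section 4 verifies the kernel assumptions, and Section 5 discusses limitations. The theorems and lemmas are proved in the Appendix.

**Notation** We write $\mathcal S_I$ for the interior of $\mathcal S$, $\chi_A$ for an indicator, and $\phi$ for the standard normal density. The norms of $L^2(\mathcal S)$, $L^2(A)$, and $L^1(\mathcal S)$ are $\|\cdot\|$, $\|\cdot\|_A$, and $\|\cdot\|_1$. We put $MISE_f[\widehat f\,]=E_f\|\widehat f-f\|^2$, and $\inf_{\widehat f}$ is taken over all estimators. Limits are as $n\to\infty$ unless another limit is indicated.

## 2. Preliminaries

### 2.1. Assumptions

Let $\psi(x)=x$ if $\mathcal S=[0,\infty)$ and $\psi(x)=x(1-x)$ if $\mathcal S=[0,1]$. For each $\beta>0$, the kernel $K(s;x,\beta)$ is a density in $s$, is continuous on $\mathcal S_I^2$, and is zero for $s\notin\mathcal S_I$. Put

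$$\rho=\frac{\psi(x)}\beta,\qquad\sigma=\{\beta\psi(x)\}^{1/2},\qquad\mu_j(x,\beta)=\int_{\mathcal S}(s-x)^jK(s;x,\beta)\,ds.$$

The following are to hold as $\rho\to\infty$, uniformly in $x\in\mathcal S_I$ and $\beta>0$.

**K1.** For every $N\in\mathbb N$, $\ \sup_{v\in\mathbb R}(1+|v|)^N|\sigma K(x+\sigma v;x,\beta)-\phi(v)|\to0$.

**K2.** For all $j,q\in\mathbb N$, there are functions $\zeta_{j,l}$, not depending on $\beta$, such that

$$\psi^{-j}(x)\mu_j(x,\beta)=\sum_{l=1}^{q-1}\zeta_{j,l}(x)\rho^{-l}+O(\rho^{-q}).$$

For $m\in\mathbb N$, $\alpha\ge0$, and $L>0$, define

$$R(f)=\int_{\mathcal S}\psi^\alpha(x)\{f^{(m)}(x)\}^2dx,\qquad J(f)=\int_{\mathcal S}\frac{f(x)}{\psi^{\alpha/(2m)}(x)}\,dx.$$

Let $\mathcal F=\mathcal F(m,\alpha,L)$ consist of the densities on $\mathcal S$ for which $f^{(m-1)}$ is locally absolutely continuous on $\mathcal S_I$ and $R(f)\le L$. Write $\mathcal F(f_0,\delta)=\{f\in\mathcal F:\|f-f_0\|_1\le\delta\}$. Our assumption on the class is:

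**F.** $\alpha<\alpha_m:=m(2m+1)/(m+1)$, and $\alpha>0$ if $\mathcal S=[0,\infty)$.

The value $\alpha=m$, which gives the weight of Ditzian and Totik (1987), always satisfies F. Finally, let

$$r_n=n^{-2m/(2m+1)},\qquad P_m=(2m+1)^{1/(2m+1)}\Big\{\frac m{\pi(m+1)}\Big\}^{2m/(2m+1)},$$

$$V_m=\frac1{2\pi}\int_{-1}^1(1-|\omega|^m)^2d\omega=\frac{2m^2}{\pi(m+1)(2m+1)}.$$

Here $P_m$ is Pinsker's constant. Elementary calculus gives, for $\Delta,J\ge0$,

$$\inf_{b>0}\Big(b^{2m}\Delta+\frac{V_mJ}b\Big)=P_m(\Delta J^{2m})^{1/(2m+1)}.\tag{2}$$

### 2.2. Known properties of the additive estimator

Let $p\ge2$, let $a_1,\dots,a_p$ be distinct positive numbers with geometric mean $\bar a$, and put

$$c_k(\boldsymbol a)=\prod_{j\ne k}\Big(1-\frac{a_j}{a_k}\Big)^{-1},\qquad\lambda_{p,\boldsymbol a}=\sum_{j,k=1}^pc_j(\boldsymbol a)c_k(\boldsymbol a)\Big(\frac{2a_ja_k}{a_j+a_k}\Big)^{1/2}.$$

The additive estimator is $\widehat f_{ADD}=\sum_kc_k(\boldsymbol a)\widehat f_{\beta/a_k}$. Theorem 7 of IK assumes their kernel conditions A1–A3 and A4[$p$] and their density condition A5[$p$]. The latter requires that $f,\dots,f^{(2p)}$ be bounded and $f^{(2p)}$ be Hölder continuous. On $[0,\infty)$ it also requires that $x^{j-p}f^{(j)}\in L^2$ for $p\le j\le2p$, and that $f$ have a finite moment of a specified order exceeding $4p(p+1)$. The conclusion is that, if $\beta\to0$ and $n\beta\to\infty$,

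$$MISE_f[\widehat f_{ADD}]=\frac{\beta^{2p}}{\bar a^{2p}}\|\gamma_p(\cdot;f)\|^2+\frac{\lambda_{p,\boldsymbol a}}{2\sqrt\pi\,n\beta^{1/2}}\int_{\mathcal S}\frac f{\psi^{1/2}}+o(\beta^{2p}+n^{-1}\beta^{-1/2}).\tag{3}$$

Here $\gamma_p(x;f)=\sum_{j=1}^{2p}\pi_j(x)f^{(j)}(x)/j!$, where the polynomial $\pi_j(x)$ is the coefficient of $\beta^p$ in $\mu_j(x,\beta)$.

For $\mathcal S=[0,1]$ and $\min f>0$, under restrictions on the tuning parameters, their Theorem 10′ gives (3) for the TS-type and JF-type estimators as well. The only change is that $\gamma_p$ is increased by a continuous function of $x,f(x),\dots,f^{(2p-2)}(x)$.

## 3. Data-driven bias correction

Let $n\ge3$, $\ell=\lceil\log n\rceil$, $n_2=\lfloor n/\ell\rfloor$, and $n_1=n-n_2$. Denote by $\widehat f^{[1]}_\beta$ the estimator (1) computed from $X_1,\dots,X_{n_1}$. Define cells $I_i=[x_i,x_{i+1})$, $|i|\le\ell^3$, and a grid $\mathcal B$ by

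$$x_i=\begin{cases}e^{i/\ell},&\mathcal S=[0,\infty),\\ e^{i/\ell}/(1+e^{i/\ell}),&\mathcal S=[0,1],\end{cases}\qquad\mathcal B=\{ke^{j/\ell}:j,k\in\mathbb Z,\ 1\le k\le\ell,\ |j|\le\ell^3\}.$$

Call a cell *occupied* if it contains one of $X_1,\dots,X_{n_1}$. Let $\mathcal V$ be the linear span of the functions $\chi_{I_i}\widehat f^{[1]}_\beta$, with $\beta\in\mathcal B$ and $I_i$ occupied, and put

$$\check f=\operatorname*{arg\,min}_{g\in\mathcal V}\Big\{\|g\|^2-\frac2{n_2}\sum_{t=n_1+1}^ng(X_t)\Big\}.\tag{4}$$

On each occupied cell, $\check f$ is an additive correction $\sum_\beta\widehat c_\beta\widehat f^{[1]}_\beta$ whose weights solve a linear system.

We turn $\check f$ into a density, in the spirit of Glad et al. (2003). If $\mathcal S=[0,1]$, let $\widetilde f$ be the $L^2$ projection of $\check f$ onto $\{g\ge0,\int g=1\}$. If $\mathcal S=[0,\infty)$, project onto $\{g\ge0,\int g\le1\}$, and obtain $\widetilde f$ by spreading any missing mass uniformly over $[0,n^2]$. Both sets are closed and convex in $L^2$. Hence, for every square integrable density $f$,

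$$\|\widetilde f-f\|\le\|\check f-f\|+n^{-1}.\tag{5}$$

The estimator $\widetilde f$ does not depend on $m$, $\alpha$, or $L$.

### 3.1. Asymptotic properties of the proposed estimator

We write

$$\mathcal C(f)=P_m\big[\{L-R(f)\}J^{2m}(f)\big]^{1/(2m+1)}.$$

**Theorem 1** *Suppose that Assumptions K1 and K2 hold. Then the following statements hold for every $m\in\mathbb N$, $L>0$, and $\alpha\ge0$ satisfying Assumption F.*

(i) *For every $f\in\mathcal F$, $\ MISE_f[\widetilde f\,]=o(r_n)$.*

(ii) *For every $f_0\in\mathcal F$,*

$$\lim_{\delta\to0}\limsup_{n\to\infty}r_n^{-1}\sup_{f\in\mathcal F(f_0,\delta)}MISE_f[\widetilde f\,]=\lim_{\delta\to0}\liminf_{n\to\infty}r_n^{-1}\inf_{\widehat f}\sup_{f\in\mathcal F(f_0,\delta)}MISE_f[\widehat f\,]=\mathcal C(f_0).$$

(iii) *We have*

$$\lim_{n\to\infty}r_n^{-1}\sup_{f\in\mathcal F}MISE_f[\widetilde f\,]=\lim_{n\to\infty}r_n^{-1}\inf_{\widehat f}\sup_{f\in\mathcal F}MISE_f[\widehat f\,]=\sup_{f\in\mathcal F}\mathcal C(f)\in(0,\infty).$$

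**Remark 1** Condition A5[$p$] of IK implies $\int\psi^{2p}\{f^{(2p)}\}^2<\infty$. By (i) with $m=\alpha=2p$, this one condition already gives

$$MISE_f[\widetilde f\,]=o(n^{-4p/(4p+1)}).$$

Other values of $\alpha$ admit densities whose derivatives are unbounded. With $2m-1<\alpha<\alpha_m$, part (i) applies, for every $m$, to all beta and gamma densities with shape parameters at least one. It also applies to the densities $c(1+x)^{-1-c}$ for every $c>0$.

**Remark 2** If $\mathcal S=[0,1]$ and $\alpha=0$, the supremum in (iii) is attained by the uniform density and has the classical value $P_mL^{1/(2m+1)}$.

If $\mathcal S=[0,\infty)$, replacing $f$ by $tf(t\,\cdot)$ multiplies $R$ by $t^{2m+1-\alpha}$ and $J$ by $t^{\alpha/(2m)}$. Put $\tau=\alpha/(2m+1)$ and $J_*=\sup\{J(f):f\in\mathcal F(m,\alpha,1)\}$. Maximizing over $t$ gives $R(f)=\tau L$ and

$$\sup_{f\in\mathcal F}\mathcal C(f)=P_m\big\{(1-\tau)\tau^{\tau/(1-\tau)}J_*^{2m}\big\}^{1/(2m+1)}L^{1/(2m+1-\alpha)}.$$

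This is strictly less than $P_m\{L\sup_{\mathcal F}J^{2m}\}^{1/(2m+1)}$, the value suggested by inserting the largest variance into Pinsker's formula.

### 3.2. When the weight exponent is too large

The lower bound needs no restriction on $\alpha$, and it shows that $\alpha_m$ is the true threshold.

**Theorem 2** *Let $m\in\mathbb N$, $\alpha\ge0$, and $L>0$, and suppose that $f_0\in\mathcal F$ satisfies $R(f_0)<L$.*

(i) *For every $\delta>0$,*

$$\liminf_{n\to\infty}r_n^{-1}\inf_{\widehat f}\sup_{f\in\mathcal F(f_0,\delta)}MISE_f[\widehat f\,]\ge\mathcal C(f_0)\in(0,\infty].$$

(ii) *If $\alpha\ge\alpha_m$, then $r_n^{-1}\inf_{\widehat f}\sup_{f\in\mathcal F}MISE_f[\widehat f\,]\to\infty$.*

### 3.3. Comparison with the fixed weights

After minimization in $\beta$, the leading part of (3) depends on $\boldsymbol a$ only through the factor $(\lambda_{p,\boldsymbol a}/\bar a^{1/2})^{4p/(4p+1)}$. Define

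$$Q_p(u)=e^{-u}\sum_{j=0}^{p-1}\frac{u^j}{j!},\qquad\lambda_p^*=\sqrt{\frac2\pi}\int_0^\infty\frac{Q_p^2(u)}{\sqrt u}\,du,\qquad\Lambda_p=\Big\{\frac{\lambda_p^*}{2\sqrt{2\pi}\,(p!)^{1/(2p)}V_{2p}}\Big\}^{4p/(4p+1)}.$$

**Theorem 3** *Let $p\ge2$.*

(i) *For every $\boldsymbol a$, $\ \lambda_{p,\boldsymbol a}/\bar a^{1/2}\ge\lambda_p^*$, and the left side tends to $\lambda_p^*$ as $\boldsymbol a\to(1,\dots,1)$. Moreover, $\Lambda_p>1$, and $\Lambda_p\to\sqrt e$ as $p\to\infty$.*

(ii) *Let $m=\alpha=2p$. Suppose that Assumption K1 holds, and that $K$ and $f_0\in\mathcal F$ satisfy the assumptions of Theorem 7 of IK. Then, for every $\boldsymbol a$, every $\delta>0$, and every nonrandom $\beta$ with $\beta\to0$ and $n\beta\to\infty$,*

$$\liminf_{n\to\infty}r_n^{-1}\sup_{f\in\mathcal F(f_0,\delta)}MISE_f[\widehat f_{ADD}]\ge\Lambda_p\,\mathcal C(f_0).$$

*On $[0,1]$, the same bound holds for the TS-type and JF-type estimators under K1 and the assumptions of Theorem 10′ of IK.*

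**Remark 3** We have $\lambda_2^*=27/16$ and $\lambda_3^*=2265/1024$, so $\Lambda_2\approx1.22$ and $\Lambda_3\approx1.27$. The limit of coalescing $a_k$ was studied for $p=2$ by Igarashi and Kakizawa (2015), and for the Gaussian kernel it leads to the kernels of Wand and Schucany (1990). Part (i) shows that this limit gives the best additive weights at every order. Part (ii) and Theorem 1(ii) show that $\widetilde f$ improves on all of them by at least the factor $\Lambda_p$ in local maximal risk.

## 4. Examples

One lemma covers the kernels on $[0,\infty)$.

**Lemma 4** *Let $\Psi$ be smooth and convex on $\mathbb R$, with $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=1$, and let $\nu\in\mathbb R$. Suppose that $K(\cdot;x,\beta)$ is the density of $xw_1(\rho)e^Y$, where $Y$ has density proportional to $\exp\{\nu y-w_2(\rho)\Psi(y)\}$. If $w_1(\rho)$ and $w_2(\rho)/\rho$ have complete asymptotic expansions in powers of $1/\rho$ with leading term $1$, then K1 and K2 hold.*

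We use the parameterizations in Section 4 of IK.

**Example 1** For the modified Bessel kernel of index $\nu$, take $\Psi(y)=\cosh y-1$, $w_1=1+1/\rho$, and $w_2=\rho+1$. The indices $\nu=-1/2$ and $1/2$ give the inverse Gaussian kernel and its reciprocal. Since K1 and K2 are preserved by mixing, their mixtures, including the Birnbaum–Saunders kernel, are also covered.

**Example 2** For the weighted log-normal kernel of index $\nu$, take $\Psi(y)=y^2/2$, $w_1=1+1/\rho$, and $w_2=1/\log\{1+1/(\rho+1)\}$.

**Example 3** The Amoroso kernel with exponent $\gamma\ne0$ and smoothing parameter $b$ is the law, with mean $x+cb$, of a multiple of $W^{1/\gamma}$. Here $W$ is gamma distributed with shape $(x/b+c')/|\gamma|$, and $c,c'$ are constants. Relabel $b=|\gamma|\beta$. Then Lemma 4 applies with

$$\nu=0,\qquad\Psi(y)=\frac{e^{\gamma y}-1-\gamma y}{\gamma^2},\qquad w_2=\rho+|\gamma|c',\qquad w_1=\frac{1+c|\gamma|/\rho}{E[e^Y]}.$$

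The expansion of $w_1$ follows from Laplace's method. The case $\gamma=c=c'=1$ is the gamma kernel.

**Example 4** Let $Z$ have the beta density with parameters $x/\beta+1$ and $(1-x)/\beta+1$. By symmetry, assume $x\le1/2$. Then

$$E\Big[\Big(\frac Zx\Big)^j\Big]=\prod_{i=1}^j\frac{1+i(1-x)/\rho}{1+(i+1)\psi(x)/\rho}$$

is smooth in $(x,1/\rho)\in[0,1/2]\times[0,1]$ and equals one at $1/\rho=0$. The binomial theorem gives K2.

The density of $(Z-x)/\sigma$ is proportional to $e^{\lambda(v)}$, where $\lambda(0)=\lambda'(0)=0$ and

$$\lambda''(v)=-\frac{1-x}{\{1+(1-x)v\rho^{-1/2}\}^2}-\frac x{(1-xv\rho^{-1/2})^2}.$$

Hence $\lambda(v)\to-v^2/2$ locally uniformly in $v$, and uniformly in $x$. By concavity, $\lambda(v)\le-|v|/3$ for $|v|\ge1$ and large $\rho$. These two facts give K1.

## 5. Concluding remarks

### 5.1. Saturation

Examples 1–3 include the kernels for which the rate in Section 3.3 of IK stalls at $n^{-(4p^*+2)/(4p^*+3)}$. That loss arises where $x$ is of order $\beta$. The weights in (4) vary from cell to cell, so a smaller $\beta$ can be used near the boundary, and our proof never needs the kernel in that region.

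### 5.2. Limitations

Assumptions K1 and K2 hold for the examples of IK, but we do not claim that they follow from the abstract kernel conditions of that paper. Non-integer $m$, and $\alpha=0$ on $[0,\infty)$, are not covered. The supremum in Theorem 1(iii) is a variational problem that we have not solved in closed form in general. The cells and the grid were chosen to simplify the proofs, and we make no claim about finite samples.

## Appendix A.1. Preliminary results

Put $\theta=\alpha/(2m)$ and $\tau=\alpha/(2m+1)$. In this section and the next, Assumption F is in force, and $C$ denotes constants not depending on $n$, $x$, or $f\in\mathcal F$.

Since $\alpha_m=2m-1+1/(m+1)$, we can fix $\iota\in(0,1/(2m+2))$ with $2\iota\ge\alpha-2m+1$. Put $\iota_1=\iota/(1-\iota)$. Then

$$\iota+\theta<1,\qquad\iota_1<\frac1{2m+1}.$$

Taylor's formula and the equivalence of norms on polynomials give the following standard inequality. For a compact interval $I\subset\mathcal S_I$ of length $d$ and $0\le j<m$,

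$$d^j\max_I|f^{(j)}|\le C\Big\{d^{-1}\int_I|f|+d^{m-1/2}\|f^{(m)}\|_I\Big\}.\tag{A.1}$$

The points $x_i$ have spacing $1/\ell$ in the scale $\int dx/\psi$, and $|\psi'|\le1$. Thus $\psi$ varies by a factor of at most $e^{1/\ell}$ on each cell, and the length of $I_i$ is $\ell^{-1}\psi(x_i)\{1+o(1)\}$, uniformly in $i$.

**Lemma A.1** (i) *Every $f\in\mathcal F$ satisfies $f(x)\le C\psi^{-\iota}(x)$ when $\psi(x)\le1$, and $f(x)\le Cx^{-\tau}$ when $\mathcal S=[0,\infty)$ and $x\ge1$. In particular, $\|f\|$ and $J(f)$ are bounded on $\mathcal F$.*

(ii) *Every sequence in $\mathcal F$ has a subsequence $(f_n)$ converging locally uniformly on $\mathcal S_I$ to a function $f\ge0$ such that*

$$R(f)\le L,\qquad\limsup R(f_n-f)\le L-R(f),\qquad J(f_n)\to J(f),\qquad\mathcal C(f)\le\sup_{\mathcal F}\mathcal C.$$

*Also, $0<\sup_{\mathcal F}\mathcal C<\infty$.*

**Proof** (i) By (A.1), the derivatives $f^{(j)}$, $j<m$, are bounded on each compact subset of $\mathcal S_I$, uniformly over $\mathcal F$. Expanding at $1/2$ and using the Cauchy–Schwarz inequality, we get for $x\le1/2$

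$$f(x)\le C+C\int_x^{1/2}t^{m-1}|f^{(m)}(t)|\,dt\le C+C\Big(\int_x^{1/2}t^{2m-2-\alpha}dt\Big)^{1/2}\le Cx^{-\iota}.$$

The endpoint $1$ of $[0,1]$ is symmetric. For $x\ge1$, apply (A.1) to $I=[x,x+x^\tau]$.

(ii) The sequence is bounded in the Sobolev space of order $m$ on every compact subinterval of $\mathcal S_I$. Along a subsequence, therefore, $f_n\to f$ locally uniformly and $\psi^{\alpha/2}f_n^{(m)}\to\psi^{\alpha/2}f^{(m)}$ weakly in $L^2$. Hence $R(f_n-f)=R(f_n)-R(f)+o(1)$, which gives the first two claims. The third follows from (i) and dominated convergence, together with $\int_T^\infty f_n\psi^{-\theta}\le T^{-\theta}$ on the half-line.

On $[0,1]$, dominated convergence also gives $f\in\mathcal F$. On $[0,\infty)$, we only know that $\int f\le1$. If $R(f)=L$, then $\mathcal C(f)=0$. Otherwise, add to $f$ the function $(1-\int f)T^{-1}u(x/T)$, where $u$ is a smooth density supported in $[1,2]$. This does not decrease $J$, and the added term has $R=O(T^{\alpha-2m-1})$. The sum lies in $\mathcal F$ for large $T$, and letting $T\to\infty$ proves the fourth claim.

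Finally, $\mathcal F$ contains a density with $R<L$, namely $T^{-1}u(x/T)$ for large $T$ or the uniform density. So $\sup_{\mathcal F}\mathcal C>0$, and it is finite by (i). □

The next lemma adapts Theorem 2.1 of Rigollet and Tsybakov (2007) to unbounded densities.

**Lemma A.2** *Let $g=\sum_i\sum_{\beta\in\mathcal B}c_{i,\beta}\chi_{I_i}\widehat f^{[1]}_\beta$, with arbitrary nonrandom coefficients. For $f\in\mathcal F$,*

$$MISE_f[\check f\,]\le MISE_f[g]+C\ell^8n^{-1+\iota_1}.$$

**Proof** Put $p_i=\int_{I_i}f$ and $s_i=\sup_{I_i}f$. Condition on $X_1,\dots,X_{n_1}$, and take an orthonormal basis $\{e_k\}$ of $\mathcal V$ whose elements are each supported in one cell. There are at most $|\mathcal B|$ elements per cell. The coefficient of $e_k$ in $\check f$ is $n_2^{-1}\sum_{t>n_1}e_k(X_t)$, which is unbiased for $\int e_kf$ and has variance at most $n_2^{-1}\int e_k^2f$.

Setting $g$ to zero on the unoccupied cells gives an element of $\mathcal V$. The conditional expectation of $\|\check f-f\|^2$ is therefore at most

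$$\|g-f\|^2+\sum_{I_i\text{ unoccupied}}p_is_i+\frac{|\mathcal B|}{n_2}\sum_{I_i\text{ occupied}}s_i.$$

The cell $I_i$ is occupied with probability at most $\min(1,np_i)$, and unoccupied with probability at most $e^{-n_1p_i}$. Also, $p_ie^{-n_1p_i}\le n_2^{-1}\min(1,np_i)$. Hence the last two terms have total expectation at most

$$\frac{|\mathcal B|+1}{n_2}\sum_i\min(1,np_i)s_i.$$

If $\psi(x_i)>1$, then $s_i\le C$. Otherwise $s_i\le C\psi^{-\iota}(x_i)$ and $p_i\le C\psi^{1-\iota}(x_i)$, so that $\min(1,np_i)s_i\le(np_i)^{\iota_1}s_i\le Cn^{\iota_1}$. There are $O(\ell^3)$ cells, $|\mathcal B|=O(\ell^4)$, and $n_2^{-1}=O(\ell/n)$. □

**Lemma A.3** *Let $\varepsilon>0$, and let $q$ be an integer with $2q>m$. There are real numbers $c_1,\dots,c_{k_0}$ such that $\Phi(\omega)=\sum_{k=1}^{k_0}c_ke^{-k\omega^2/2}$ satisfies*

(a) *$1-\Phi(\omega)=O(\omega^{2q})$ as $\omega\to0$; equivalently, $\sum_kc_k=1$ and $\sum_kc_kk^l=0$ for $1\le l<q$;*

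(b) *$|1-\Phi(\omega)|\le(1+\varepsilon)|\omega|^m$ for all $\omega$;*

(c) *$(2\pi)^{-1}\int\Phi^2\le(1+\varepsilon)V_m$.*

**Proof** Choose an even continuous function $\Phi_0$ that equals one near zero, vanishes outside $[-1,1]$, and satisfies

$$\max(1-|\omega|^m,0)\le\Phi_0(\omega)\le1,\qquad\frac1{2\pi}\int\Phi_0^2<(1+\varepsilon)V_m.$$

As a function of $z=e^{-\omega^2/2}$, the ratio $\{\Phi_0-1+(1-z)^q\}/\{z(1-z)^q\}$ extends continuously to $[0,1]$. Approximate it uniformly within $\delta$ by a polynomial $\Pi$, and put

$$\Phi=1-(1-z)^q+z(1-z)^q\Pi(z).$$

This is a polynomial in $z$ without constant term, and it satisfies (a). Moreover, $|\Phi-\Phi_0|\le\delta z(1-z)^q\le\delta\min(z,|\omega|^m)$. Thus (b) and (c) hold for small $\delta$. □

## Appendix A.2. Upper bound

**Lemma A.4** *Suppose that K1 and K2 hold. Let $f_n\in\mathcal F$, with $n$ running through an infinite set of sample sizes, converge to $f$ as in Lemma A.1(ii). Put $\Delta=\limsup R(f_n-f)$. Then*

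$$\limsup r_n^{-1}MISE_{f_n}[\widetilde f\,]\le P_m\{\Delta J^{2m}(f)\}^{1/(2m+1)}.$$

**Proof** Fix $b,\varepsilon>0$. By (2), (5), and Lemma A.2, it suffices to find $g$ as in Lemma A.2 such that

$$\limsup r_n^{-1}MISE_{f_n}[g]\le(1+\varepsilon)^2\Big\{b^{2m}\Delta+\frac{V_mJ(f)}b\Big\}.\tag{A.2}$$

*Step 1: construction of $g$.* Fix $0<\iota_0<1/(2m+1)-\iota_1$ and an integer $q$ with $\iota_0(2q-m)\ge1$. Take $c_1,\dots,c_{k_0}$ from Lemma A.3, and put

$$h=bn^{-1/(2m+1)},\qquad\eta=n^{-\iota_0},\qquad D=\eta^{-1/2},\qquad H(x)=\min\{h\psi^\theta(x),\eta\psi(x)\}.$$

Let $A$ be the union of the cells with $n^{-1/(1-\iota)}\le\psi(x_i)\le n^{1/\tau}$, the upper restriction being dropped when $\mathcal S=[0,1]$. For large $n$, every integer $i$ meeting these restrictions has $|i|\le\ell^3$. By Lemma A.1(i),

$$\|f_n\|^2_{\mathcal S\setminus A}=O(n^{-1+\iota_1})=o(r_n).\tag{A.3}$$

The length of $A$, and the values on $A$ of $H$, $\psi$, and their reciprocals, are bounded by a fixed power of $n$. On the other hand, $D^{-N}$ is smaller than any given power of $n$ once $N$ is large.

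For $I_i\subset A$, choose $\beta_i=e^{j/\ell}$ within a factor $e^{1/\ell}$ of $H^2(x_i)/\psi(x_i)$. For large $n$, $k\beta_i\in\mathcal B$ for all $k\le k_0$. Define

$$g(x)=\sum_{k=1}^{k_0}c_k\widehat f^{[1]}_{k\beta_i}(x)\quad(x\in I_i\subset A),\qquad g(x)=0\quad(x\notin A).$$

Uniformly for $x\in I_i\subset A$,

$$\beta_i\psi(x)=H^2(x)\{1+o(1)\},\qquad\rho:=\frac{\psi(x)}{\beta_i}=\frac{\psi^2(x)}{H^2(x)}\{1+o(1)\}\ge\frac1{2\eta^2}.$$

Put

$$\kappa_x(v)=H(x)\sum_kc_kK(x+H(x)v;x,k\beta_i),\qquad\kappa(v)=\sum_kc_kk^{-1/2}\phi(k^{-1/2}v).$$

The Fourier transform of $\kappa$ is $\Phi$. By K1, for every $N$,

$$\sup_{x\in A}\sup_v(1+|v|)^N|\kappa_x(v)-\kappa(v)|\to0.\tag{A.4}$$

By Lemma A.3(a), $\int\kappa_x=1$, and the terms of order less than $q$ in K2 cancel. So, for $1\le j<m$,

$$\int v^j\kappa_x(v)\,dv=\{\psi(x)/H(x)\}^jO(\rho^{-q})=O(\eta^{2q-m})=O(n^{-1}).$$

Together with (A.4), this yields, uniformly on $A$,

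$$\int_{-D}^Dv^j\kappa_x(v)\,dv=\chi_{\{j=0\}}+O(n^{-1}),\qquad0\le j<m.\tag{A.5}$$

*Step 2: a change of scale.* The function $y(x)=\int_{1/2}^xds/H(s)$ maps $\mathcal S_I$ increasingly onto $\mathbb R$. For $x\in A$, write

$$v=\frac{t-x}{H(x)},\qquad z=y(t)-y(x).$$

If $|v|\le D$, then $|t-x|\le\eta^{1/2}\psi(x)$. In that case $t\in\mathcal S_I$, and the ratios $\psi(t)/\psi(x)$, $H(t)/H(x)$, and $z/v$ are all $1+O(\eta^{1/2})$. If $t\in\mathcal S_I$ and $|v|>D$, then $|z|\ge D/2$ for large $n$, by monotonicity.

Let $W$ be continuously differentiable off the origin, with $|W(v)|+|W'(v)|\le C(1+|v|)^{-3}$. Suppose that $\sup_{x\in A}\sup_v(1+|v|)^2|W_x(v)-W(v)|\to0$. The preceding estimates and the mean value theorem give, for each fixed real $s$,

$$\Big|\chi_{\{|v|\le D\}}W_x(v)\Big\{\frac{H(x)}{H(t)}\Big\}^s-W(z)\Big|\le\frac{o(1)}{(1+|z|)^2},\tag{A.6}$$

uniformly in $x\in A$ and $t\in\mathcal S_I$.

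*Step 3: variance.* We have

$$n_1\int_A\operatorname{Var}[g(x)]\,dx\le\int_A\int_{\mathcal S}\frac{\kappa_x^2(v)}{H^2(x)}f_n(t)\,dt\,dx.$$

The part with $|v|>D$ is $o(1)$, by (A.4) and $\int f_n=1$. In the remaining part, $\psi(t)\ge n^{-1/(1-\iota)}/2$. Integrate first in $x$, using $dx=H(x)\,dy$ and (A.6) with $W_x=\kappa_x^2$ and $s=-1$. Since $1/H\le h^{-1}\psi^{-\theta}+\eta^{-1}\psi^{-1}$, Lemma A.1(i) bounds this part by

$$\Big\{\int\kappa^2+o(1)\Big\}\int_{\{\psi\ge n^{-1/(1-\iota)}/2\}}\frac{f_n}H\le\Big\{\int\kappa^2+o(1)\Big\}\Big\{\frac{J(f_n)}h+Cn^{\iota_0+\iota_1}\Big\}.$$

Now $n_1/n\to1$ and $\iota_0+\iota_1<1/(2m+1)$. By Plancherel's identity and Lemma A.3(c),

$$\limsup r_n^{-1}\int_A\operatorname{Var}[g(x)]\,dx\le(1+\varepsilon)\frac{V_mJ(f)}b.\tag{A.7}$$

*Step 4: representation of the bias.* For a function $k$, define the Peano kernel

$$\mathcal G[k](w)=\begin{cases}\displaystyle\int_w^\infty\frac{(v-w)^{m-1}}{(m-1)!}k(v)\,dv,&w\ge0,\\[8pt]\displaystyle-\int_{-\infty}^w\frac{(v-w)^{m-1}}{(m-1)!}k(v)\,dv,&w<0.\end{cases}$$

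Taylor's formula with integral remainder reads

$$\int kF=\sum_{j<m}\frac{F^{(j)}(0)}{j!}\int v^jk(v)\,dv+\int\mathcal G[k]F^{(m)}.\tag{A.8}$$

Put $G=\mathcal G[\kappa]$ and $G_x=\mathcal G[\kappa_x\chi_{[-D,D]}]$. The function $G_x$ vanishes outside $[-D,D]$. By (A.4), the pair $(G_x,G)$ satisfies the hypotheses of (A.6).

The moments of $\kappa$ of orders $1,\dots,m$ vanish, by Lemma A.3(a). Taking $F(v)=e^{\mathrm i\omega v}$ in (A.8) gives $\Phi(\omega)-1=(\mathrm i\omega)^m\int e^{\mathrm i\omega w}G(w)\,dw$. Lemma A.3(a,b) and $2q>m$ then imply

$$\sup_\omega\Big|\int e^{\mathrm i\omega w}G(w)\,dw\Big|\le1+\varepsilon,\qquad\int G=0.\tag{A.9}$$

Define $T_n:L^2(\mathcal S)\to L^2(A)$ by

$$T_nu(x)=\int_{\mathcal S}G_x(v)\Big\{\frac{H(x)}{H(t)}\Big\}^mu(t)\frac{dt}{H(x)}.$$

In $E[g(x)]=\int\kappa_x(v)f_n(x+H(x)v)\,dv$, the range $|v|>D$ contributes $O(D^{-N}/H(x))$ for every $N$. On the range $|v|\le D$, we apply (A.8) and (A.5). This gives

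$$E[g(x)]-f_n(x)=T_n(H^mf_n^{(m)})(x)+O(n^{-1})\sum_{j<m}H^j(x)|f_n^{(j)}(x)|+O\Big(\frac{D^{-N}}{H(x)}\Big).$$

Since $\eta\ell\to0$, each cell in $A$ can be divided into intervals of length comparable to $H$. Applying (A.1) and the Cauchy–Schwarz inequality on these intervals, and summing the squares, we obtain

$$\|H^jf_n^{(j)}\|_A\le C\big(\|f_n\|+\|H^mf_n^{(m)}\|\big)\le C.$$

Consequently,

$$\|E[g]-f_n\|_A\le\|T_n(H^mf_n^{(m)})\|_A+O(n^{-1}).\tag{A.10}$$

*Step 5: size of the bias.* The map sending $u$ to $H^{1/2}u$, regarded as a function of $y$, is an isometry from $L^2(\mathcal S)$ onto $L^2(\mathbb R)$. It turns $T_n$ into the integral operator with kernel $G_x(v)\{H(x)/H(t)\}^{m-1/2}$. By (A.6) and Young's inequality, this operator differs in norm by $o(1)$ from the operator with kernel $G(z)$, restricted to $y(A)$. The latter is a convolution, so (A.9) gives

$$\limsup\|T_n\|\le1+\varepsilon.$$

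If $u$ is continuous with compact support in $\mathcal S_I$, then $T_nu$ vanishes outside a fixed compact set, and $T_nu=u\int G+o(1)=o(1)$ uniformly on $A$. By density, $\|T_nu\|_A\to0$ for every $u\in L^2(\mathcal S)$.

Write $H^m=h^m\psi^{\alpha/2}\varpi_n$. Then $0\le\varpi_n\le1$, and $\varpi_n\to1$ pointwise because $h/\eta\to0$. With $u=\psi^{\alpha/2}f^{(m)}$,

$$h^{-m}\|T_n(H^mf_n^{(m)})\|_A\le\|T_n\|\big\{R^{1/2}(f_n-f)+\|(\varpi_n-1)u\|\big\}+\|T_nu\|_A.$$

The upper limit of the right side is at most $(1+\varepsilon)\Delta^{1/2}$. Combining this with (A.3), (A.7), and (A.10) proves (A.2). □

## Appendix A.3. Proofs of Theorems 1 and 2

**Proof of Theorem 2** (i) Put $\Delta=L-R(f_0)$. Fix $\varepsilon\in(0,1)$ and an integer $M>2m+1$. Fix also a finite union $U$ of disjoint compact intervals in $\{x\in\mathcal S_I:f_0(x)>0\}$, with $J_U=\int_Uf_0\psi^{-\theta}>0$. The index $k$ will range over $2m+1,\dots,M-1$. Put

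$$\omega_k=\frac kM,\qquad S_1=\frac1M\sum_k(1-\omega_k^m),\qquad S_2=\frac1M\sum_k(\omega_k^m-\omega_k^{2m}),$$

and define $h$ by $\pi nh^{2m+1}(1-\varepsilon)\Delta=J_US_2$.

*The perturbations.* On the span of $\cos(\pi jt)$, $1\le j\le M$, in $L^2[0,1]$, the quadratic form $\int\{\varphi^{(m)}\}^2$ has eigenvalues $(\pi j)^{2m}$. Impose the $2m$ linear constraints $\varphi^{(j)}(0)=\varphi^{(j)}(1)=0$, $0\le j<m$. By eigenvalue interlacing, the constrained subspace contains orthonormal functions $\varphi_k$ with $\int\{\varphi_k^{(m)}\}^2\le(\pi k)^{2m}$. They have integral zero, and we extend them by zero outside $[0,1]$.

In each component of $U$, place blocks $B_i=[z_i,z_i+d_i]$, with $d_i=\pi Mh\psi^\theta(z_i)$, end to end for as long as they fit. There are $O(1/h)$ blocks, and a Riemann sum gives

$$\sum_if_0(z_i)=\frac{J_U+o(1)}{\pi Mh}.\tag{A.11}$$

Let the $\xi_{ik}$ be independent, with a common smooth, compactly supported density having mean zero, variance one, and Fisher information at most $1+\varepsilon$. Such a density is obtained by multiplying $\phi$ by the square of a wide smooth cutoff and standardizing. Define

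$$\varphi_{ik}(x)=d_i^{-1/2}\varphi_k\Big(\frac{x-z_i}{d_i}\Big),\qquad\vartheta_{ik}=\Big\{(\omega_k^{-m}-1)\frac{f_0(z_i)}n\Big\}^{1/2}\xi_{ik},\qquad f_\vartheta=f_0+\sum_{i,k}\vartheta_{ik}\varphi_{ik}.$$

The perturbation is supported in $U$ and is uniformly $O((nh)^{-1/2})=o(1)$. For large $n$, therefore, $f_\vartheta$ is a density with $\|f_\vartheta-f_0\|_1\le\delta$, and $f_\vartheta^{(m-1)}$ is locally absolutely continuous.

*The constraint.* By independence and (A.11),

$$E[R(f_\vartheta)]-R(f_0)\le\frac{1+o(1)}{nh^{2m}}MS_2\sum_if_0(z_i)=(1-\varepsilon)\Delta+o(1).$$

The difference $R(f_\vartheta)-R(f_0)$ is a sum of independent contributions from the blocks. Since $n^{-1}h^{-2m}=O(h)$, the contribution of $B_i$ is at most

$$C\big(h+h^{1/2}\|\psi^{\alpha/2}f_0^{(m)}\|_{B_i}\big)$$

in absolute value. The squares of these bounds sum to $O(h)$. Hoeffding's inequality gives $P\{R(f_\vartheta)>L\}\le e^{-c/h}$ for some $c>0$ and all large $n$.

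*The Bayes risk.* Given an estimator, restrict it to $U$ and truncate it to $[0,\max_Uf_0+1]$, and call the result $\widehat f$. This does not increase the loss at any $f_\vartheta$, and it makes the loss bounded. The maximal risk of the original estimator over $\mathcal F(f_0,\delta)$ is thus at least

$$E\|\widehat f-f_\vartheta\|_U^2-Ce^{-c/h},$$

where $E$ includes the prior. By Bessel's inequality, $\|\widehat f-f_\vartheta\|_U^2\ge\sum_{i,k}(\widehat\vartheta_{ik}-\vartheta_{ik})^2$, with $\widehat\vartheta_{ik}=\int(\widehat f-f_0)\varphi_{ik}$.

The van Trees inequality (Gill and Levit (1995)) bounds a Bayes squared error from below by the reciprocal of the sum of the expected Fisher information of the sample and the Fisher information of the prior. We apply it to $\vartheta_{ik}$, conditionally on the other coordinates. For large $n$, the two informations are at most

$$n\int\frac{\varphi_{ik}^2}{f_\vartheta}\le\frac{(1+\varepsilon)n}{f_0(z_i)}\qquad\text{and}\qquad\frac{(1+\varepsilon)n}{(\omega_k^{-m}-1)f_0(z_i)}.$$

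Hence $E(\widehat\vartheta_{ik}-\vartheta_{ik})^2\ge(1-\omega_k^m)f_0(z_i)/\{(1+\varepsilon)n\}$. Summing and using (A.11),

$$E\|\widehat f-f_\vartheta\|_U^2\ge\frac{J_US_1+o(1)}{(1+\varepsilon)\pi nh}=r_n\frac{1+o(1)}{1+\varepsilon}\Big(\frac{J_US_1}\pi\Big)^{2m/(2m+1)}\Big\{(1-\varepsilon)\Delta\frac{S_1}{S_2}\Big\}^{1/(2m+1)}.$$

As $M\to\infty$, $S_1\to m/(m+1)$ and $S_1/S_2\to2m+1$. Letting also $\varepsilon\to0$ and $J_U\to J(f_0)$ proves (i).

(ii) Let $u$ be a density that is smooth on $\mathcal S_I$, vanishes for $x\ge1/2$, and is proportional to $x^{-1/(2m+2)}/\log(1/x)$ near zero. If $\alpha\ge\alpha_m$, then $R(u)<\infty$ and $J(u)=\infty$. For small $t>0$, the density $(1-t)f_0+tu$ has $R<L$ and $J=\infty$. Apply (i) to this density. □

**Proof of Theorem 1** Part (i) is Lemma A.4 with $f_n=f$, for which $\Delta=0$.

The lower bounds in (ii) and (iii) follow from Theorem 2(i), the case $R(f_0)=L$ being trivial.

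For the upper bound in (iii), choose sample sizes and densities $f_n\in\mathcal F$ along which $r_n^{-1}MISE_{f_n}[\widetilde f\,]$ tends to the upper limit of the normalized maximal risk. Extract a subsequence by Lemma A.1(ii). By Lemma A.4, the upper limit is at most $\mathcal C(f)\le\sup_{\mathcal F}\mathcal C$.

For the upper bound in (ii), a diagonal choice gives $f_n\in\mathcal F$ with $\|f_n-f_0\|_1\to0$ along which the normalized risk tends to the first double limit. The function $f$ in Lemma A.1(ii) is then $f_0$, and Lemma A.4 gives the bound $\mathcal C(f_0)$. □

## Appendix A.4. Proof of Theorem 3

(i) Let $E_1,\dots,E_p$ be independent standard exponential variables, and put $Z_{\boldsymbol a}=\sum_ka_kE_k$. The partial fraction expansion $\prod_k(1+a_ks)^{-1}=\sum_kc_k(\boldsymbol a)(1+a_ks)^{-1}$ shows that $P(Z_{\boldsymbol a}>u)=\sum_kc_k(\boldsymbol a)e^{-u/a_k}$. Therefore, with $Z'_{\boldsymbol a}$ an independent copy,

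$$\lambda_{p,\boldsymbol a}=\sqrt{\frac2\pi}\int_0^\infty\frac{P^2(Z_{\boldsymbol a}>u)}{\sqrt u}\,du=\sqrt{\frac8\pi}\,E\big[\min(Z_{\boldsymbol a},Z'_{\boldsymbol a})^{1/2}\big].\tag{A.12}$$

The inequality of Okamoto (1960) for weighted sums of chi-square variables, with two degrees of freedom each, states that

$$P(Z_{\boldsymbol a}\le u)\le P\Big(\bar a\sum_kE_k\le u\Big)=1-Q_p(u/\bar a).$$

Substitution in (A.12) gives $\lambda_{p,\boldsymbol a}\ge\bar a^{1/2}\lambda_p^*$. The right side of (A.12) is continuous in $\boldsymbol a$ and equals $\lambda_p^*$ at $(1,\dots,1)$, which gives the stated limit.

For $u>0$, $Q_p(u)>\max(1-u^p/p!,0)$. Inserting this in the definition of $\lambda_p^*$ and putting $u=(p!)^{1/p}\omega^2$ gives

$$\lambda_p^*>2\sqrt{2\pi}\,(p!)^{1/(2p)}V_{2p},$$

that is, $\Lambda_p>1$. As $p\to\infty$, (A.12) and the law of large numbers in $L^1$ give $\lambda_p^*/\sqrt p\to\sqrt{8/\pi}$. Also $(p!)^{1/(2p)}/\sqrt p\to e^{-1/2}$ and $V_{2p}\to1/\pi$. Hence $\Lambda_p\to\sqrt e$.

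(ii) We may assume $R(f_0)<L$. Take $0<\Delta<L-R(f_0)$ and a smooth function $u$, compactly supported in $\{x\in\mathcal S_I:f_0(x)>0\}$, with $\int\psi^{2p}u^2=2\Delta$. Put

$$f_\omega(x)=f_0(x)+\omega^{-2p-1}\frac d{dx}\{u(x)\sin\omega x\}.$$

As $\omega\to\infty$, uniformly in $x$,

$$f_\omega^{(j)}\to f_0^{(j)}\quad(j<2p),\qquad f_\omega^{(2p)}=f_0^{(2p)}+(-1)^pu\cos\omega x+o(1).$$

By K1, $\beta^{-p}\mu_{2p}(x,\beta)\to(2p)!\,\psi^p(x)/(2^pp!)$, so the coefficient of $f^{(2p)}$ in $\gamma_p$ is $\psi^p/(2^pp!)$. The Riemann–Lebesgue lemma now gives

$$R(f_\omega)\to R(f_0)+\Delta,\qquad J(f_\omega)\to J(f_0),\qquad\|\gamma_p(\cdot;f_\omega)\|^2\to\|\gamma_p(\cdot;f_0)\|^2+\frac\Delta{(2^pp!)^2}.$$

For large fixed $\omega$, $f_\omega$ belongs to $\mathcal F(f_0,\delta)$. It also satisfies A5[$p$], since the perturbation is smooth and compactly supported.

Put $h=\{\beta/(2\bar a)\}^{1/2}(p!)^{-1/(2p)}$. By (i), the leading part of (3) at $f_\omega$ is at least

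$$h^{4p}(2^pp!)^2\|\gamma_p(\cdot;f_\omega)\|^2+\frac{\lambda_p^*}{2\sqrt{2\pi}\,(p!)^{1/(2p)}}\cdot\frac{J(f_\omega)}{nh}.$$

Minimize in $h$ by (2), and then let $n\to\infty$, $\omega\to\infty$, and $\Delta\to L-R(f_0)$, in this order. This proves the bound for $\widehat f_{ADD}$.

For the TS-type and JF-type estimators, the extra bias term involves only derivatives of order at most $2p-2$. It therefore converges uniformly as $\omega\to\infty$, and the same argument applies. □

## Appendix A.5. Proof of Lemma 4

Put $\Psi_\rho(z)=w_2\Psi(w_2^{-1/2}z)$. As $\rho\to\infty$, $\Psi_\rho(z)\to z^2/2$ locally uniformly. By convexity, $\Psi_\rho(z)\ge|z|/3$ for $|z|\ge1$ and large $\rho$. The normalizing integral of the density of $Y$ is therefore $(2\pi/w_2)^{1/2}\{1+o(1)\}$.

The function $\sigma K(x+\sigma v;x,\beta)$ is the density of $\rho^{1/2}(w_1e^Y-1)$. It vanishes for $v\le-\rho^{1/2}$. At $v=\rho^{1/2}(w_1e^y-1)$, with $z=w_2^{1/2}y$, it equals

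$$\frac{1+o(1)}{\sqrt{2\pi}}\exp\{(\nu-1)w_2^{-1/2}z-\Psi_\rho(z)\},$$

where the $o(1)$ term does not depend on $v$. Since $z=v+o(1)$ for bounded $v$, this converges to $\phi(v)$ locally uniformly. It is also at most $Ce^{-|z|/4}$, while

$$1+|v|\le C(1+|z|)\exp(w_2^{-1/2}|z|).$$

For every $N$, its product with $(1+|v|)^{N+1}$ is thus bounded for large $\rho$. This proves K1.

For each integer $i\ge0$, Laplace's method gives a complete asymptotic expansion of $E[e^{iY}]$ in powers of $1/w_2$, and hence of $1/\rho$, with leading term one. Therefore

$$x^{-j}\mu_j(x,\beta)=\sum_{i=0}^j\binom ji(-1)^{j-i}w_1^iE[e^{iY}]$$

has such an expansion, with constant term zero. It depends on $(x,\beta)$ only through $\rho$, so K2 holds. □
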